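# An Entropy Threshold for Provable Security Against Model Extraction by Observational Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

How far from uniform must benign queries be before a defense that only watches them can protect a decision tree? Karchmer (SaTML '23) used Covert Learning to attack efficient observational model extraction defenses (OMEDs) on uniform and concise product distributions, and proposed extending the attack to other distributions. We determine how far it extends in terms of min-entropy: the threshold is $n-\Theta(\log n)$.

Our main result assumes subexponential circular-secure LWE and exponentially hard DDH. For every efficiently computable $\tau=\omega(\log n)$, we generate an $o(\log n)$-junta together with a publicly samplable benign distribution of min-entropy at least $n-\tau$ and an efficient OMED. The OMED is public and stateless, ignores labels, and accepts every benign query. Yet no efficient adaptive client can predict the junta noticeably better than chance. Conversely, given the covert decision tree learner of Canetti and Karchmer (TCC '21), every public, label-oblivious, efficient OMED that is complete for a samplable distribution of min-entropy $n-O(\log n)$ fails to protect polynomial size trees.

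We also give a defense at min-entropy $n-n^{o(1)}$ from subexponential LWE alone, and a model-independent defense at min-entropy $n-\omega(\log n)$ in the random oracle model.

## 1 Introduction

An *observational model extraction defense* (OMED) inspects a client's queries and either releases their exact labels or rejects the client. It is *complete* for a benign distribution $D$ if it accepts clients who sample independently from $D$. The hope is that every accepted client is no better off than a passive learner, for whom learning may be computationally hard.

Karchmer [16] formalized this hope and gave evidence against it. A *natural Covert Learning* algorithm makes queries that are indistinguishable from benign ones, so no efficient complete OMED can stop it. Using the algorithm of Canetti and Karchmer [9], he obtained attacks on polynomial size decision trees under the uniform distribution, and on $O(\log n)$-juntas under concise product distributions. The first direction for future work in [16] is to reach other distributions.

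### 1.1 Towards a Limit on Covert Extraction

Define the *deficiency* of a distribution $D$ on $\{0,1\}^n$ to be $n-H_\infty(D)$. Thus deficiency at most $\tau$ means that $D(x)\le 2^{\tau-n}$ for all $x$. We ask:

> Up to what deficiency does covert extraction work for *every* samplable benign distribution? Beyond that point, can an efficient OMED be proved secure?

It is essential that the client can run the sampler. If benign queries come from a trusted party, that party can sign them, as in Angluin and Kharitonov [2]. A client who holds the sampler can instead choose its coins maliciously. The model also cannot protect itself: a logarithmic junta is exactly learnable from unrestricted membership queries in polynomial time.

### 1.2 Our Contributions

- **A secure defense at every superlogarithmic deficiency (Theorem 4.2).** Assume circular-secure LWE with hardness $2^{\Omega(\ell^\alpha)}$ in dimension $\ell$, for some $\alpha>1/2$, and exponentially hard DDH. For every efficiently computable $\tau=\omega(\log n)$, there is a secure, perfectly complete OMED for an $o(\log n)$-junta under a publicly samplable distribution of deficiency at most $\tau$. If $\alpha=1$, the junta has only $(\log\log n)^{1+o(1)}$ relevant variables.

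- **A matching attack (Theorem 5.2).** Given the learner of [9], polynomial size trees can be extracted under every samplable distribution of deficiency $O(\log n)$, against every efficient complete OMED that is public and ignores labels. If the benign probabilities are efficiently computable, the OMED may also keep secrets and read labels.

- **Defenses from fewer assumptions (Theorem 3.4).** Without DDH we reach deficiency $(\log n)^{1/\alpha}(\log\log n)^{1+o(1)}$. With neither DDH nor circular security we reach $n^{o(1)}$. In both cases the sampler is an efficiently invertible injection. So an invertible sampler does not suffice for covert learning, and the closure hypothesis in [16, Theorem 5.3] cannot simply be dropped (assuming its uniform-distribution learner exists).

- **A model-independent defense (Theorem 4.4).** In the random oracle model, a single OMED at deficiency $\omega(\log n)$ reduces the extraction of any model to prediction from uniform examples.

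Our standard-model defenses generate the benign distribution jointly with the model, and security is over this joint choice. They are counterexamples to general attacks, and we do not claim that natural data has this form. Particular distributions of large deficiency, such as the biased products of [16], can still be attacked.

### 1.3 Overview of the Defense

**A junta that decrypts.** We publish a homomorphic encryption of a pseudorandom function key $K$. Anyone can then turn a string $r$ into a short ciphertext $c(r)$ of $F_K(r)$. Following Vardi [22], decryption becomes a junta once $c(r)$ is accompanied by a table of partial inner products. If the OMED can check that a query has this form, the label it releases is $F_K(r)$, which does not help the client.

**Filling the table with entropy.** The table is long and determined by $c(r)$, so it creates a large deficiency. We add a uniformly random table $\Delta$ to it. The sampler does not know which entries of $\Delta$ the junta reads, but it can cancel their sum *under encryption*. Only the ciphertext is now redundant.

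**Filling the ciphertext with entropy.** The ciphertext is still too long by a factor of at least $\log\log n$. We therefore rerandomize it and attach a proof of correct rerandomization. The proof is almost uniformly distributed: its only substantial redundancy is a Fiat–Shamir challenge. A hash function built from DDH allows that challenge to have length $\omega(\log n)$.

### 1.4 More Related Work

**Provable defenses.** The closest work is by Ghazi, Manurangsi and Steinke [13]. They give a fixed defense for hashed parities that adds noise, keeps state and uses a random oracle. They also give allowlist defenses in which the distribution depends on the attacker. Our defenses release exact labels, keep no state, and are fixed before the attacker. To our knowledge, they are the first provably secure OMEDs for juntas or decision trees with a public benign sampler. Other work on Covert Learning [1, 15] changes the access model.

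**Hardness of learning.** Vardi [22] proved that juntas are hard to learn from *random examples* under subexponential LWE. The rounded table in Lemma 3.2 is his. We need hardness against clients who choose their queries, under a distribution of almost full entropy. Pseudorandomness on a recognizable set of inputs is the encoded-input notion of Boneh et al. [4].

**Cryptographic tools.** Lemma 3.1 is standard homomorphic evaluation [7, 10, 12]. Our proof system follows Lyubashevsky's identification protocol [17], made noninteractive through correlation intractability [8]. The hash function adapts the approach of Brakerski, Koppula and Mour [6], using trapdoor hashing [11] and distributed discrete logarithms [5]. Theorem 4.4 uses the PSS-R padding of Bellare and Rogaway [3]. Theorem 5.2 uses the boosting argument of Trevisan, Tulsiani and Vadhan [21].

### 1.5 Organization

Section 2 gives definitions and assumptions. Section 3 constructs the defenses based on LWE. Section 4 lowers the deficiency to $\omega(\log n)$. Section 5 gives the attack.

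## 2 Technical Preliminaries

Logarithms are base two, $U$ is the uniform distribution on $\{0,1\}^n$, and $n$ is sufficiently large. Adversaries are polynomial size circuit families. For an integer or residue $y$, we write $|y|_q$ for its distance to the nearest multiple of $q$.

### 2.1 Defended Models

An OMED is *$\delta$-complete* for $D$ if, for every batch length, it accepts independent samples from $D$ with probability at least $1-\delta$. Our defenses use OMEDs of a particularly simple kind.

**Definition 2.1 (Defended model).** A *defended model* is a probabilistic polynomial time setup that, on input $1^n$, outputs circuits $(\mathsf{Samp},\mathsf{Test},f)$. Here $\mathsf{Samp}$ samples a distribution $D$ on $\{0,1\}^n$, $\mathsf{Test}$ accepts every point in the support of $D$, and $f$ is the model. The OMED accepts a batch if $\mathsf{Test}$ accepts each query in it.

A client receives $\mathsf{Samp}$ and $\mathsf{Test}$. It has adaptive access to an oracle that returns $f(x)$ if $\mathsf{Test}$ accepts $x$, and $\bot$ otherwise. It outputs a circuit $h$. The defended model is *secure* if, for every client and every constant $C$, the event
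$$\Pr_{x\sim D}[h(x)=f(x)]\ge \tfrac12+n^{-C}$$
has negligible probability over the setup and the client's coins.

This definition covers multiple batches and colluding clients. It asks that no client extracts the model. It differs from *soundness* in [16], which concerns rejecting clients whose queries are not distributed exactly as benign ones.

### 2.2 Assumptions

For a dimension $\ell$, put
$$\kappa=\lceil5\log\ell\rceil,\qquad q=2^\kappa,\qquad \lambda=\ell\kappa,\qquad \mu=(\ell+1)\kappa.$$
A *key* is a uniform $s\in\mathbb Z_q^\ell$, and $\sigma\in\{0,1\}^\lambda$ denotes its binary representation. A *ciphertext* is a column $c=(a,b)\in\mathbb Z_q^{\ell+1}$, which takes $\mu$ bits. Its *phase* is $\mathrm{ph}_s(c)=b-\langle a,s\rangle$. We set $\mathrm{Dec}_s(c)=1$ if $|\mathrm{ph}_s(c)|_q>q/4$, and $0$ otherwise.

An *LWE sample* under $s$ is a ciphertext with uniform $a$ whose phase is an independent discrete Gaussian of parameter $2\sqrt\ell$, truncated to $[-\ell,\ell]$. A bit $m$ is encrypted by adding $(0,mq/2)$ to a sample.

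Let $G\in\mathbb Z_q^{(\ell+1)\times\mu}$ be the powers-of-two matrix, and let $G^{-1}(c)\in\{0,1\}^\mu$ be binary decomposition, so that $G\,G^{-1}(c)=c$. An *evaluation key from $s$ to $s'$* is the list $(Z_j+\sigma_jG)_{j\le\lambda}$, where the columns of each $Z_j$ are fresh samples under $s'$.

**Assumption 2.2 ($\alpha$-LWE [20]).** For some $c_0>0$ and all large $\ell$, no circuit of size $2^{c_0\ell^\alpha}$ distinguishes LWE samples from uniform columns with advantage $2^{-c_0\ell^\alpha}$. *Circular $\alpha$-LWE* asserts the same for samples together with an evaluation key from $s$ to $s$, compared with uniform matrices.

The circular variant is a quantitative form of the assumption behind bootstrapping in fully homomorphic encryption; see [18].

**Assumption 2.3 (Exponential DDH; cf. [23]).** There are efficiently generated groups $\mathbb G=\langle g\rangle$ of $\nu$-bit prime order, with efficient operations and unique encodings, such that for some $c_0>0$ no circuit of size $2^{c_0\nu}$ has advantage $2^{-c_0\nu}$ for DDH.

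Suitable elliptic curves are the usual candidates.

From now on, fix $\alpha\in(1/2,1]$ and set
$$\ell=\big\lceil(\log n\cdot\log\log\log n)^{1/\alpha}\big\rceil .$$
Then $2^{c_0\ell^\alpha}=n^{\omega(1)}$, so Assumption 2.2 gives indistinguishability against all adversaries of size $\mathrm{poly}(n)$. Also
$$\lambda,\mu=(\log n)^{1/\alpha}(\log\log n)^{1+o(1)}.$$
In dimension $n$, the same assumption gives a pseudorandom generator. It therefore gives a pseudorandom function $F_K$ with one output bit and $n$-bit keys [14], which we use on inputs of length at most $n$.

## 3 Defending a Junta

### 3.1 Computing on an Encrypted Key

A *program* is a layered branching program that reads $\sigma_1,\dots,\sigma_\lambda$ once, in order, and outputs an element of $\mathbb Z_q$.

**Lemma 3.1.** Given an evaluation key from $s$ to $s'$ and a program $\Pi$, one can deterministically compute, in time $\mathrm{poly}(\ell,|\Pi|)$, a ciphertext $c$ with $|\mathrm{ph}_{s'}(c)-\Pi(\sigma)|_q\le q/16$.

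*Proof.* Assign $(0,y)$ to each terminal node with output $y$, and work backwards. Suppose a node reads $\sigma_j$ and its successors have been assigned $c_0$ and $c_1$. Assign it
$$c_0+(Z_j+\sigma_jG)\,G^{-1}(c_1-c_0)=c_{\sigma_j}+Z_j\,G^{-1}(c_1-c_0).$$
Its phase is within $\mu\ell$ of the phase of $c_{\sigma_j}$. Hence the error at the start node is at most $\lambda\mu\ell\le q/16$. □

For a fixed ciphertext, the phase is a linear function of the bits of $\sigma$ modulo $q$, so a program of width $q$ computes it. For fixed $c,c'$ and any binary gate $\odot$, a program of width $q^2$ therefore computes
$$\sigma\mapsto\tfrac q2\big(\mathrm{Dec}_s(c)\odot\mathrm{Dec}_s(c')\big).$$
By Lemma 3.1, we can evaluate one layer of a Boolean circuit on ciphertexts under $s$ and obtain correctly decrypting ciphertexts under $s'$. A public input bit $m$ is represented by $(0,mq/2)$. There is no probability of failure.

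### 3.2 Decryption as a Junta

Split the $\lambda$ positions of $\sigma$ into $d\le\lambda$ consecutive blocks of at most $\beta$ bits. Let $\sigma^{(i)}\in\{0,1\}^\beta$ be block $i$, padded with zeros. Let $A_i(a,u)\in\{0,\dots,q-1\}$ be the contribution of block $i$ to $\langle a,s\rangle$ when its bits equal $u$, ignoring padding. Thus
$$\langle a,s\rangle\equiv\sum_iA_i(a,\sigma^{(i)})\pmod q.$$

Let $p$ be the power of two with $16d\le p<32d$. Note that $p$ divides $q$. A *table* is an element of $\mathbb Z_p^{d\times2^\beta}$. For a table $X$ and a ciphertext $c=(a,b)$, define
$$X[\sigma]=\sum_{i=1}^dX[i,\sigma^{(i)}]\in\mathbb Z_p,\qquad T(c)[i,u]=\Big\lfloor\frac pqA_i(a,u)\Big\rfloor .$$
The model is
$$f_s(c,X)=1\iff\Big|\frac qp\Big(\Big\lfloor\frac{pb}q\Big\rfloor-X[\sigma]\Big)\Big|_q>\frac q4 .$$
It reads the top $\log p$ bits of $b$ and $d$ entries of $X$. So it is a $k$-junta with $k=(d+1)\log p$. It ignores any further fields in a query.

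**Lemma 3.2 (after [22]).** Let $m$ be a bit and $\Delta$ a table. If
$$\Big|\mathrm{ph}_s(c)-\frac q2m-\frac qp\Delta[\sigma]\Big|_q\le\frac q8,$$
then $f_s(c,\Delta+T(c))=m$.

*Proof.* After scaling by $q/p$, each floor loses an amount in $[0,q/p)$. The loss from $b$ and the $d$ losses from the table enter with opposite signs. So the quantity tested by $f_s$ is within $dq/p\le q/16$ of $\mathrm{ph}_s(c)-\frac qp\Delta[\sigma]$. It is therefore within $3q/16<q/4$ of $mq/2$. □

### 3.3 A Criterion for Security

In each construction, $\mathsf{Samp}$ and $\mathsf{Test}$ are computed from public parameters $\mathsf{pp}$. These parameters also define an efficient map $x\mapsto r(x)$ onto strings of length $n-o(n)$.

**Lemma 3.3.** A defended model is secure if the following conditions hold, where $K$ is a uniform key chosen by the setup.

1. Given $(\mathsf{pp},K)$, no adversary finds, with nonnegligible probability, an accepted $x$ with $f(x)\ne F_K(r(x))$.
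2. $(\mathsf{pp},K)$ is computationally indistinguishable from $(\mathsf{pp}^*,K)$, for some efficiently samplable $\mathsf{pp}^*$ independent of $K$.
3. For every value of the parameters, the output $x$ of $\mathsf{Samp}$ is accepted and $r(x)$ is uniform.

*Proof.* Suppose a client reaches accuracy $1/2+\varepsilon$ with nonnegligible probability, where $\varepsilon=n^{-C}$. Extend it as follows. After producing $h$, it draws $\lceil n/\varepsilon^2\rceil$ fresh samples and queries them. It outputs 1 if $h$ agrees with at least a $1/2+\varepsilon/2$ fraction of the answers. By Hoeffding's inequality, it outputs 1 with nonnegligible probability.

We make three changes, each with negligible effect on this probability.

First, answer accepted queries with $F_K(r(x))$. The two experiments agree until the first query violating condition 1. An adversary holding $K$ can simulate the experiment up to that query and guess its index.

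Second, replace $\mathsf{pp}$ by $\mathsf{pp}^*$. The experiment now uses only the parameters and $K$, so condition 2 applies.

Third, replace $F_K$ by a random function.

By condition 3, the final samples now have distinct, previously unused values of $r(x)$, except with negligible probability. Their labels are independent fair bits. The extended client therefore outputs 1 with negligible probability, a contradiction. □

### 3.4 Defenses with Invertible Samplers

**Theorem 3.4.** There are secure defended models as follows. In each, $D$ is uniform on the image of a public, efficiently invertible injection, and $\mathsf{Test}$ decides membership in that image.

1. Under $\alpha$-LWE, the model is an $O(\log n)$-junta and the deficiency is $n^{o(1)}$.
2. Under circular $\alpha$-LWE, the model is an $o(\log n)$-junta and the deficiency is $(\log n)^{1/\alpha}(\log\log n)^{1+o(1)}$. If $\alpha=1$, the junta has $(\log\log n)^{1+o(1)}$ relevant variables.

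*Proof of part 1.* Take $d=\lceil\log n/\log\log n\rceil$ and $\beta=\lceil\lambda/d\rceil$. Then $k=O(\log n)$. Since $\alpha>1/2$, we have $\beta=o(\log n)$, so a table takes $n^{o(1)}$ bits.

Write $(K,r)\mapsto F_K(r)$ as a layered circuit of depth $L=\mathrm{poly}(n)$. Choose independent keys $s_0,\dots,s_L$. The parameters consist of encryptions of the bits of $K$ under $s_0$, and an evaluation key from $s_{j-1}$ to $s_j$ for each $j$. Evaluating the circuit gives a ciphertext $c(r)$ whose phase under $s_L$ is within $q/16$ of $\frac q2F_K(r)$. Define
$$E(r)=\big(r,\ c(r),\ T(c(r))\big),\qquad f=f_{s_L},$$
choosing the length of $r$ so that $E(r)$ has $n$ bits. The sampler applies $E$ to a uniform $r$, and the test recomputes $E$. The deficiency is the length of the last two fields, which is $n^{o(1)}$.

Lemma 3.2 with $\Delta=0$ gives condition 1 of Lemma 3.3, and condition 3 is immediate. For condition 2, replace the evaluation keys by uniform matrices in the order $j=L,\dots,1$. At step $j$, the key $s_j$ occurs only as the secret of the samples being replaced, so LWE applies. Finally, replace the encryptions under $s_0$ in the same way.

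*Proof of part 2.* Take $\beta=\lfloor\frac12\log n\rfloor$ and $d=\lceil\lambda/\beta\rceil$. Then
$$d=(\log n)^{1/\alpha-1}(\log\log n)^{1+o(1)},$$
and $k=O(d\log d)$ satisfies the stated bounds. A table takes $n^{1/2+o(1)}$ bits.

Use one key $s$. Publish an evaluation key from $s$ to $s$ and encryptions of the bits of $K$. Parse $r$ as $(\Delta,r')$, where $\Delta$ is a table. First compute a ciphertext $c'$ that decrypts to $F_K(r)$. Then apply Lemma 3.1 to
$$\sigma\mapsto\tfrac q2\mathrm{Dec}_s(c')+\tfrac qp\Delta[\sigma].$$
A program computes this by remembering the partial phase of $c'$, the partial sum of entries of $\Delta$, and the bits read in the current block. Its width is at most $qp2^\beta=\mathrm{poly}(n)$. The result is a publicly computable ciphertext $c(r)$ with
$$\Big|\mathrm{ph}_s(c(r))-\frac q2F_K(r)-\frac qp\Delta[\sigma]\Big|_q\le\frac q{16}.\tag{1}$$

Define
$$E(r)=\big(c(r),\ \Delta+T(c(r)),\ r'\big),\qquad f=f_s.$$
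Given a query $(c,X,r')$, the test recovers $r=(X-T(c),r')$ and checks that $c=c(r)$. Thus $E$ is an efficiently invertible injection from $n-\mu$ bits to $n$ bits, and the deficiency is $\mu$.

Condition 1 follows from (1) and Lemma 3.2. Condition 2 follows from circular LWE, with uniform $\mathsf{pp}^*$. Condition 3 is immediate. □

## 4 Reaching the Threshold

Fix an efficiently computable $\tau=\omega(\log n)$. Put
$$\nu=\big\lfloor\min(\tau,\ell)/10^4\big\rfloor,\qquad t=4000\nu .$$
Then $\nu=\omega(\log n)$, so DDH in $\mathbb G$ holds against adversaries of size $\mathrm{poly}(n)$. Also $t\le0.4\min(\tau,\ell)$.

### 4.1 A Short Hash Function

We hash a list of ciphertexts $W=(w_1,\dots,w_t)$ to $t$ bits. View $W$ as an integer vector with entries $W_j\in[0,q)$. Put $Y=(\ell+1)q^2$, which is polylogarithmic in $n$, and let $R$ be the power of two in $[10Y,20Y)$.

The hash key has two parts:

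- uniform elements $g_{i,j}\in\mathbb G$, for $i\le t$ and $j\le t(\ell+1)$;
- independent functions $\theta_1,\dots,\theta_t:\mathbb G\to\mathbb Z_R$, each from a pairwise independent family.

To compute bit $i$ of $H(W)$, let $V_i=\prod_jg_{i,j}^{W_j}$. Let $J_i$ be the least $j\in[0,4Y)$ with $\theta_i(V_ig^j)=0$, or $0$ if there is none. Set $H(W)_i=1$ exactly when $|J_i|_q\le q/32$.

Call $W$ *bad for $s$* if, for every $i$, one of the following holds:

- $H(W)_i=0$ and $|\mathrm{ph}_s(w_i)|_q\le q/256$;
- $H(W)_i=1$ and $|\mathrm{ph}_s(w_i)|_q\ge15q/256$.

**Lemma 4.1.** Under Assumption 2.3, an adversary given $s$ and an independent hash key finds a bad $W$ with negligible probability.

*Proof.* Represent $(-s,1)$ by integers in $[0,q)$. Let $y_i=\sum_jL_{i,j}W_j$ be its integer inner product with $w_i$. Then $0\le y_i<Y$ and $y_i\equiv\mathrm{ph}_s(w_i)\pmod q$.

Replace each $g_{i,j}$ by $g^{a_ib_j+L_{i,j}}$, for uniform exponents $a_i,b_j$. Under DDH, the matrix $(g^{a_ib_j})$ is indistinguishable from a uniform matrix [19]. Badness is efficiently testable given $s$. So it suffices to show that, after this replacement, no bad $W$ exists except with negligible probability.

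We now have
$$V_i=g^{a_iu+y_i},\qquad\text{where }u=\sum_jb_jW_j\bmod|\mathbb G|.$$
Fix the exponents and a value $u$. Say that $i$ *blocks* $u$ if exactly one $j^*\in[0,5Y)$ satisfies $\theta_i(g^{a_iu+j^*})=0$, and this $j^*$ lies in $[Y,4Y)$ and has $|j^*|_q\le q/256$.

There are at least $3Y/128$ admissible values of $j^*$. The $5Y$ group elements involved are distinct, since $|\mathbb G|=n^{\omega(1)}$. By pairwise independence, each admissible value is the unique zero with probability at least
$$\frac1R\Big(1-\frac{5Y}R\Big)\ge\frac1{40Y}.$$
So $i$ blocks $u$ with probability at least $3/5120>1/2000$, independently for different $i$. There are at most $2^\nu$ values of $u$. Hence, except with probability $2^\nu e^{-t/2000}\le2^{-\nu}$, every $u$ is blocked by some index.

Assume this event. Take any $W$, and let $i$ block its value $u$. The search for $J_i$ examines the exponents $a_iu+j$ with $j\in[y_i,y_i+4Y)$. This interval lies in $[0,5Y)$ and contains $j^*$. Therefore $J_i=j^*-y_i$, and $|J_i|_q$ is within $q/256$ of $|\mathrm{ph}_s(w_i)|_q$.

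If $|\mathrm{ph}_s(w_i)|_q\le q/256$, it follows that $H(W)_i=1$. If $|\mathrm{ph}_s(w_i)|_q\ge15q/256$, it follows that $H(W)_i=0$. So $W$ is not bad. □

### 4.2 The Main Defense

**Theorem 4.2.** Assume circular $\alpha$-LWE for some $\alpha\in(1/2,1]$, and exponential DDH. For every efficiently computable $\tau=\omega(\log n)$, there is a secure defended model such that:

- the model is an $o(\log n)$-junta, and a $(\log\log n)^{1+o(1)}$-junta if $\alpha=1$;
- except with negligible probability over the setup, the benign distribution has deficiency at most $\tau$.

*Proof.* Start with the parameters and model of Theorem 3.4(2). Add a hash key and a matrix $P$ whose $M=3\lambda$ columns are LWE samples under $s$. Let $\Gamma$ be the power of two in $[2tM,4tM)$. For every $z\in\{0,\dots,\Gamma-1\}^M$,
$$|\mathrm{ph}_s(Pz)|_q\le M\Gamma\ell=O(\ell^4\kappa^2)\le q/256.\tag{2}$$

**The test.** A query has the form
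$$x=(c,X,r',e,z_1,\dots,z_t),\qquad e\in\{0,1\}^t,\quad z_i\in\{0,\dots,\Gamma-1\}^M.$$
The length of $r'$ is chosen to make the total $n$. The test computes
$$\Delta=X-T(c),\qquad r=r(x)=(\Delta,r'),\qquad v=c-c(r).$$
It accepts if
$$e=H(Pz_1-e_1v,\ \dots,\ Pz_t-e_tv).$$

**The sampler.** Choose uniform $r=(\Delta,r')$ and $\rho\in\{0,1\}^M$.

Independently choose $y=(y_1,\dots,y_t)\in\{0,\dots,\Gamma-2\}^{tM}$ by rejection sampling from $\{0,\dots,\Gamma-1\}^{tM}$, using $y=0$ if $n$ attempts fail. Each attempt succeeds with probability at least $1/2$. So every value of $y$ has probability at most $2\Gamma^{-tM}+2^{-n}\le3\Gamma^{-tM}$.

Set
$$c=c(r)+P\rho,\quad X=\Delta+T(c),\quad e=H(Py_1,\dots,Py_t),\quad z_i=y_i+e_i\rho .$$
The test recovers this $r$ and $v=P\rho$. Since $Pz_i-e_iv=Py_i$, it accepts. This holds for all parameters, which gives condition 3 of Lemma 3.3.

**Entropy.** Let $A$ consist of the first $\ell$ rows of $P$, so $A$ is uniform. For distinct $\rho,\rho'\in\{0,1\}^M$, the vector $\rho-\rho'$ has an entry $\pm1$. Hence $A(\rho-\rho')$ is uniform on a set of size $q^\ell=2^\lambda$. Computing the collision probability gives
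$$\mathbb E_A\sum_a\Big(\Pr_\rho[A\rho=a]-2^{-\lambda}\Big)^2\le2^{-M}=2^{-3\lambda}.$$
By Markov's inequality, the sum is at most $2^{-2\lambda}$ except with probability $2^{-\lambda}$. In that case $\Pr_\rho[P\rho=v]\le2\cdot2^{-\lambda}$ for every $v$.

A query $x$ determines $r$ and $v$. Together with $\rho$, it also determines $y$. Writing $n_0$ for the length of $r$, we get
$$D(x)\le2^{-n_0}\cdot2\cdot2^{-\lambda}\cdot3\Gamma^{-tM}.$$
Since $n=n_0+\mu+t+tM\log\Gamma$ and $\mu=\lambda+\kappa$, this equals $6\cdot2^{t+\kappa-n}$. The deficiency is at most $t+\kappa+3\le\tau$.

**Security.** Let $x$ be accepted. If $|\mathrm{ph}_s(v)|_q\le q/16$, then (1) and Lemma 3.2 give $f_s(x)=F_K(r(x))$.

Otherwise, put $w_i=Pz_i-e_iv$. By (2), $|\mathrm{ph}_s(w_i)|_q$ is at most $q/256$ when $e_i=0$, and at least $15q/256$ when $e_i=1$. Acceptance says that $H(W)=e$, so $W$ is bad.

An adversary in Lemma 4.1 knows $s$, so it can generate $K$ and all the other parameters itself. That lemma therefore gives condition 1.

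The hash key is independent of $s$ and $K$. Circular LWE replaces the evaluation key, the encryptions of $K$ and the matrix $P$ by uniform matrices, which gives condition 2. Lemma 3.3 completes the proof. □

**Corollary 4.3.** Under the assumptions of Theorem 4.2, fix an efficiently computable $\tau=\omega(\log n)$. No efficient algorithm, given a sampler for an arbitrary distribution of deficiency at most $\tau$, is a natural Covert Learning algorithm for $O(\log n)$-juntas under that distribution.

*Proof.* Run such an algorithm on the defended model of Theorem 4.2. Benign samples always pass $\mathsf{Test}$. By indistinguishability, all of the algorithm's queries pass except with negligible probability. Its learning guarantee then contradicts security. □

### 4.3 A Model-Independent Defense

Let $\tau\le n/2$, and let $H_1:\{0,1\}^{n-\tau}\to\{0,1\}^\tau$ and $H_2:\{0,1\}^\tau\to\{0,1\}^{n-\tau}$ be public random oracles. Let $D$ be uniform on the image of
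$$E(r)=\big(H_1(r),\ r\oplus H_2(H_1(r))\big).$$
Its deficiency is exactly $\tau$. On input $(u,a)$, the test checks that $H_1(a\oplus H_2(u))=u$.

**Theorem 4.4.** Let $f$ be independent of the oracles. Suppose that a client, the tests of its queries, and one evaluation of its hypothesis $h$ make at most $Q$ random oracle calls in total. Then there is an algorithm, with polynomial overhead, that receives $Q$ uniform labeled examples and a uniform point $x^*$, and predicts $f(x^*)$ with probability at least
$$\Pr[h(x)=f(x)]-2(Q+1)^22^{-\tau}.$$
The last probability is over the oracles, the client's coins and $x\sim D$.

*Proof.* Simulate the oracles lazily. A new call to $H_2$ receives a uniform answer. On a new call $H_1(r)$, take the next example, with point $(u,a)$. Abort if $H_2(u)$ is already defined. Otherwise set $H_1(r)=u$ and $H_2(u)=a\oplus r$.

This simulation is exact until it aborts. Every accepted query equals $E(r)$ for some $r$ already submitted to $H_1$. It is therefore one of the examples, and its label is known.

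When the client outputs $h$, choose a uniform $r^*$, abort if it is not new, and program $E(r^*)=x^*$ in the same way. Output $h(x^*)$, continuing to simulate the oracles. The total abort probability is at most $(Q+1)^22^{-\tau}+Q2^{\tau-n}\le2(Q+1)^22^{-\tau}$. □

For $\tau=\omega(\log n)$ and polynomial $Q$, the loss is negligible. So this one OMED protects every distribution of models that is hard to predict from uniform examples.

## 5 Attacks at Logarithmic Deficiency

In this section labels are $\pm1$. We use the following algorithm as a black box. None of the preceding results depends on it.

**Hypothesis 5.1 (Covert learning of trees).** There is an algorithm that, given $n$, a size $S$ and an accuracy $\gamma$, runs in time $\mathrm{poly}(n,S,1/\gamma)$ and makes $Q$ nonadaptive queries to an arbitrary $\tilde f:\{0,1\}^n\to\{\pm1\}$. With probability at least $0.99$, it outputs a hypothesis whose error under $U$ is within $\gamma$ of that of the best size-$S$ tree. For $S,1/\gamma\le\mathrm{poly}(n)$, its queries are computationally indistinguishable from $Q$ independent uniform points.

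This is the guarantee of [9] under subexponential LPN, as stated in [16, Theorem 4.5] and used there as a nonadaptive attack. We take it against nonuniform distinguishers.

**Theorem 5.2.** Assume Hypothesis 5.1. Let $\tau=O(\log n)$ be an integer, let $\varepsilon\ge1/\mathrm{poly}(n)$, and let $f$ be a polynomial size decision tree. Let $\mathcal M$ be an efficient OMED that is $\delta$-complete for $D$. Suppose that either:

1. the client has a polynomial size circuit for $\pi:\{0,1\}^n\to[0,1]$, with $D$ proportional to $\pi$ and $\mathbb E_U[\pi]\ge2^{-\tau}$; or
2. $D$ has deficiency at most $\tau$, $\mathcal M$ ignores labels, and the client can sample $D$ and run $\mathcal M$.

Then there is a polynomial time client that submits one batch and, with probability at least $0.99-\delta-\varepsilon-\mathrm{negl}(n)$, is accepted and outputs a hypothesis of error at most $\varepsilon$ under $D$.

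*Proof.* **Filtering the queries.** Fix an efficiently computable weight function $\pi$ with values in $[0,1]$. Run the learner with accuracy $\gamma$. Keep each distinct query $x$ with probability $\pi(x)$, and submit the kept queries. Answer the other queries with fair coins.

The submitted batch is indistinguishable from the batch $B_\pi$ obtained by filtering $Q$ uniform points in the same way.

If given the labels, the learner sees a random function $\tilde f$ with independent values and $\mathbb E[\tilde f(x)]=\pi(x)f(x)$. Its output $h$ depends on at most $Q$ of these values. Condition on those values and on the learner's coins. Hoeffding's inequality on the remaining values shows that, except with negligible probability,
$$\mathbb E_U[h\tilde f]\le\mathbb E_U[\pi hf]+\gamma,\qquad \mathbb E_U[f\tilde f]\ge\mathbb E_U[\pi]-\gamma.$$
The learning guarantee gives $\mathbb E_U[h\tilde f]\ge\mathbb E_U[f\tilde f]-2\gamma$. Hence, with probability at least $0.99-\mathrm{negl}(n)$,
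$$\mathbb E_U\big[\pi\cdot\mathbf 1[h\ne f]\big]\le2\gamma.\tag{3}$$

**Case 1.** Use the given $\pi$ and $\gamma=\varepsilon2^{-\tau-1}$. Conditioned on its length, $B_\pi$ consists of independent samples from $D$, so it is accepted with probability at least $1-\delta$. By (3), the error under $D$ is at most $2\gamma2^\tau=\varepsilon$.

**Case 2.** Put $\Lambda=2^\tau$, $\zeta=\varepsilon/4$ and $\gamma=\zeta^2/\Lambda^2$. This fixes $Q$. The ideal weights are $\pi^*(x)=2^nD(x)/\Lambda\in[0,1]$, which the client may be unable to compute. We find a substitute.

View $B_\pi$ as $Q$ independent slots, each empty or holding one point. The client can sample a slot of $B_{\pi^*}$ by drawing from $D$ with probability $1/\Lambda$ and leaving it empty otherwise. Let $\mathrm{acc}(\pi)$ be the probability that $\mathcal M$ accepts $B_\pi$. Then $\mathrm{acc}(\pi^*)\ge1-\delta$.

Choose a uniform index $i\le Q$. Fill the slots before $i$ according to $\pi$, and those after $i$ according to $\pi^*$. Let $\phi(x)\in[-1,1]$ be the expected change in acceptance when slot $i$ holds $x$ instead of being empty. Summing over hybrids gives
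$$\mathrm{acc}(\pi^*)-\mathrm{acc}(\pi)=Q\cdot\mathbb E_U[(\pi^*-\pi)\phi].\tag{4}$$

Let $\xi$ be the largest power of two not exceeding $\min\{\varepsilon/(3Q),\ \zeta/(2\Lambda)\}$. Start with $\pi=0$ and repeat these steps.

1. Hardwire $O(n/\xi^2)$ independent choices of the index, the other slots and the coins of $\mathcal M$, and average over them. By Hoeffding's inequality and a union bound, the resulting circuit $\hat\phi$ is within $\xi$ of $\phi$ at every point, except with negligible probability.
2. For $\psi=\hat\phi$ and for $\psi=\mathbf 1[\pi<\zeta/\Lambda]$, estimate $\mathbb E_U[(\pi^*-\pi)\psi]$ to within $\xi/2$. Sampling suffices, since $\mathbb E_U[\pi^*\psi]=\mathbb E_D[\psi]/\Lambda$.
3. If an estimate exceeds $3\xi/2$, replace $\pi$ by $\pi+\xi\psi$ for that $\psi$, clipped to $[0,1]$. Otherwise stop.

Each update lowers $\mathbb E_U[(\pi^*-\pi)^2]$ by at least $2\xi^2-\xi^2=\xi^2$. So there are at most $\xi^{-2}$ updates. Each adds polynomially many gates to the circuit for $\pi$, because $\hat\phi$ contains only hardwired samples and the other test reuses the output of $\pi$.

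At termination, both true correlations are at most $2\xi$. By (4),
$$\mathrm{acc}(\pi)\ge1-\delta-3Q\xi\ge1-\delta-\varepsilon.$$
The second test gives
$$\Pr_D[\pi<\zeta/\Lambda]\le\zeta+2\xi\Lambda\le2\zeta.$$
Run the filtered learner with this $\pi$. Using $D(x)\le\Lambda2^{-n}$ and (3),
$$\Pr_D[h\ne f]\le2\zeta+\frac{\Lambda^2}{\zeta}\,\mathbb E_U\big[\pi\cdot\mathbf 1[h\ne f]\big]\le4\zeta=\varepsilon .$$
In both cases, a union bound over rejection and learning failure completes the proof. □

The OMED of any defended model is public, ignores labels and is $0$-complete. Combining Theorems 4.2 and 5.2 gives the threshold.

**Corollary 5.3.** Assume circular $\alpha$-LWE for some $\alpha>1/2$, exponential DDH, and Hypothesis 5.1. Secure defended polynomial size decision trees exist at deficiency $\tau$ for every efficiently computable $\tau=\omega(\log n)$. They do not exist at deficiency $O(\log n)$.

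## 6 Conclusion

Under the stated assumptions, covert extraction of decision trees extends to all samplable distributions within $O(\log n)$ bits of full min-entropy, against public defenses that ignore labels. Any superlogarithmic allowance admits a provably secure defense of the same kind, even for very small juntas.

Two questions remain. First, can deficiency $\omega(\log n)$, or even $\mathrm{polylog}(n)$, be reached in the standard model without circular security? Second, can a defense at the threshold use a benign distribution that is independent of the model, without a random oracle?
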